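# Emergence and Breakup of Viewcount Thresholds among Rational Users of Online Content

Claude

*Autonomous unpublished manuscript*

**Abstract.** In threshold models, a person adopts a behavior once enough others have done so. We ask when rational users, free to choose any policy, act in this way. In our model the viewcount of a content is a diffusion. It is fed by push users, whose rate depends on quality, and by Bayesian pull users, who see only the age of the content and its current count. Let $\eta$ be the maximal pull rate divided by the gap between the push rates of good and bad contents. If both qualities are equally likely and $\eta\le 3-2\sqrt2$, the Wardrop equilibrium is unique and is a common threshold. For larger $\eta$ this threshold breaks up at a finite age, and no Lipschitz threshold can continue it. For every prior, the same bound on $\eta$ is necessary for a threshold that has a limiting speed. If $\eta>1$, then for every prior every equilibrium converges, in local averages, to the behavior of a crowd with uniformly distributed thresholds. We also determine how fast the viewcount reveals quality in each regime.

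**Index Terms:** User-generated content, threshold models, social learning, Wardrop equilibria.

## I. Introduction

A video platform typically prints two numbers next to a title: how long ago it was posted and how often it has been viewed. A visitor who knows nothing else has to judge the content from them. Part of the count comes from an audience that responds to quality. The rest comes from earlier visitors who were themselves reacting to the count.

Social scientists describe such feedback by thresholds. The best known example is Granovetter's crowd, in which thresholds are uniformly distributed [2]. Altman, De Pellegrini, El-Azouzi, Miorandi and Jimenez [1] asked whether threshold behavior in content access can result from rational choice. They also asked what a viewcount reveals when only some viewers are informed. Their push and pull game has threshold equilibria, but its strategies are thresholds by definition and its counts are deterministic.

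We keep the linear push and pull mechanisms and the utility of [1]. We add noise to the count, and we allow every measurable policy based on age and count. The outcome depends on the *pull ratio* $\eta$, which compares the traffic that imitation can generate with the traffic that quality generates.

*Novel contribution.* We obtain three results for this model.

1. **A sharp condition for a common threshold.** With balanced prior beliefs, a Lipschitz threshold is an equilibrium at all ages if and only if $\eta\le3-2\sqrt2$. It is then the only equilibrium of any form (Theorem 2). With arbitrary beliefs, the bound remains necessary for thresholds that have a limiting speed (Theorem 3).
2. **A rational origin for uniform thresholds.** If $\eta>1$, then in every equilibrium the locally averaged policy converges to the distribution function of a uniform law (Theorem 4). Identical users thus reproduce, in the aggregate, the heterogeneity that Granovetter postulated.
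3. **The information in a viewcount.** In every equilibrium, the probability of a wrong decision at age $t$ is exponentially small if $\eta<1$. It is $\exp(-\Theta(t^{1/3}))$ if $\eta=1$, and of order $t^{-1/(\eta-1)}$ if $\eta>1$ (Theorem 1).

Sec. II defines the game. Sec. III proves the information estimates, on which the later sections rely. Sec. IV treats common thresholds, and Sec. V treats dominant pull. Earlier work is discussed in Sec. VI and open points in Sec. VII.

## II. System Model

A content has quality $\theta\in\{G,B\}$, with prior probabilities $\pi_G,\pi_B>0$. Push users view it at rate $\lambda_{ps}(\theta)$, where $\Delta=\lambda_{ps}(G)-\lambda_{ps}(B)>0$. Pull users discover it at rate $\lambda_{pu}>0$. A fraction $a(t,x)$ of those who find count $x$ at age $t$ access it. We use the diffusion approximation

$$dX_t=\big(\lambda_{ps}(\theta)+\lambda_{pu}\,a(t,X_t)\big)\,dt+\sigma\,dW_t,\qquad X_0=0,$$

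where $W$ is a standard Brownian motion and $\sigma>0$. The pull ratio is $\eta=\lambda_{pu}/\Delta$.

### Game model

*Players* are the pull users, who form a continuum.

*Strategies* are measurable functions of age and count with values in $[0,1]$, identified when they agree almost everywhere. A *common threshold* is a policy $\mathbf 1\{x\ge\beta(t)\}$ with $\beta$ locally Lipschitz on $(0,\infty)$. It has a *limiting speed* if $\beta'(t)$ has a finite limit.

*Utilities* are those of [1]. A user gains for the time during which she would access a good content and loses for the time during which she would access a bad one. With lifetime $\tau$, playing $a'$ against $a$ yields

$$\pi_G\,\mathbb E_G\!\int_0^\tau a'(t,X_t)\,dt-\pi_B\,\mathbb E_B\!\int_0^\tau a'(t,X_t)\,dt .$$

A (Wardrop) *equilibrium on $[0,\tau]$* is a policy that is a best response to itself. An *equilibrium* is a policy with this property for every $\tau$.

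### Normalization

Put $\bar v=\frac12(\lambda_{ps}(G)+\lambda_{ps}(B)+\lambda_{pu})$ and $Y_t=(X_t-\bar vt)/\sigma$. Write $A=2a-1$ in the new coordinates, and set

$$\delta=\frac{\Delta}{2\sigma},\qquad h=\frac{\lambda_{pu}}{2\sigma},\qquad b=h-\delta,\qquad c=h+\delta .$$

Then $\eta=h/\delta$. The process $Y$ has drift $hA+\delta\in[-b,c]$ under $G$ and drift $hA-\delta\in[-c,b]$ under $B$.

Let $p$ and $q$ be the densities of $Y_t$ under $G$ and $B$, multiplied by $\pi_G$ and $\pi_B$. Define

$$u=p-q,\qquad s=p+q,\qquad m=\min(p,q),\qquad M=\max(p,q).$$

The forward equations give

$$u_t=\tfrac12u_{xx}-(hAu+\delta s)_x,\qquad s_t=\tfrac12s_{xx}-(hAs+\delta u)_x. \tag{1}$$

The utility of $a'$ is $\iint a'u$, so the equilibrium condition is

$$Au=|u|. \tag{2}$$

We use versions of $A$ for which (2) holds everywhere. In equilibrium, a user arriving at age $t$ errs with probability $e(t)=\int m(t,x)\,dx$. No other rule based on $Y_t$ has a smaller error.

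We use two standard facts. First, a diffusion with unit noise and bounded measurable drift has a transition density that is a weak solution of the forward equation. This density is locally Hölder continuous and has $x$-derivative in $L^2_{loc}$. For a displacement $x$ over a time $t\le T$, it lies between

$$C^{-1}t^{-1/2}e^{-Cx^2/t}\quad\text{and}\quad Ct^{-1/2}e^{-x^2/(Ct)}. \tag{3}$$

These estimates are uniform over drifts with a given bound [11]. The density satisfies Duhamel's formula with the heat kernel $\Gamma_t$, for which $\|\Gamma_t'\|_1\le Ct^{-1/2}$ and $\|\Gamma'_t\|_2\le Ct^{-3/4}$.

Second, let $N\ge0$ be integrable on $[0,T]$ and let $N_0$ be nondecreasing. The singular Gronwall lemma [12] gives

$$N(t)\le N_0(t)+C\!\int_0^t(t-r)^{-3/4}N(r)\,dr\ \ \text{on }[0,T]\quad\Longrightarrow\quad N\le C'N_0 . \tag{4}$$

Constants $C$ may change from line to line. Differential inequalities are meant in the sense of distributions.

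**Lemma 1.** *An equilibrium exists.*

*Proof.* The set $\{|A|\le1\}\subset L^\infty((0,\infty)\times\mathbb R)$ is convex, and it is compact and metrizable in the weak-* topology. Let $A_j\rightharpoonup A$. By the Hölder estimates and (3), a subsequence of the corresponding densities converges locally uniformly and in $L^1$ on bounded time intervals. The limits satisfy Duhamel's formula for $A$, whose solution is unique by (4).

Hence the map $A\mapsto\{A':|A'|\le1,\ A'u=|u|\}$ has closed graph. Its values are nonempty and convex, so the Kakutani–Fan–Glicksberg theorem gives a fixed point. ∎

## III. Information Carried by the Viewcount

Fix any equilibrium. Its policy may be very irregular, so we need an estimate that uses no regularity of $A$. One particular power of $m$ provides it. Let

$$\kappa=b/h=1-1/\eta,\qquad g=m_x/m,$$

and let $f(m)=m^\kappa/\kappa$, or $f(m)=\log m$ if $\kappa=0$.

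**Lemma 2.** *For $t>0$,*

$$m_t-\tfrac12m_{xx}+h(Am)_x-\delta Am_x\ge0, \tag{5}$$

$$M_t-\tfrac12M_{xx}+h(AM)_x+\delta AM_x\le0, \tag{6}$$

$$f(m)_t-\tfrac12f(m)_{xx}+h(Am^\kappa)_x\ge\tfrac{1-\kappa}{2}\,m^\kappa g^2. \tag{7}$$

*Proof.* By (1) and (2), $u_t-\frac12u_{xx}=-h|u|_x-\delta s_x\in L^2_{loc}$. Thus $u_t,u_{xx}\in L^2_{loc}$, and $u_t,u_x,u_{xx}$ vanish a.e. on $\{u=0\}$. Kato's inequality gives

$$|u|_t-\tfrac12|u|_{xx}\le A\big(u_t-\tfrac12u_{xx}\big)=-hu_x-\delta As_x .$$

Subtract this from the equation for $s$, and use $2m=s-|u|$, $As=2Am+u$ and $As_x=2Am_x+u_x$. This gives (5). Adding instead, with $As=2AM-u$ and $As_x=2AM_x-u_x$, gives (6).

Now test (5) against $\chi m^{\kappa-1}$, where $\chi\ge0$ is smooth with compact support. To justify this, mollify (5), test with the mollified $m$ in place of $m$, and pass to the limit. The limit exists because $m$ is positive and continuous and $m_x\in L^2_{loc}$. The terms containing $A$ become

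$$-h\iint Am^\kappa\chi_x+\big(h(1-\kappa)-\delta\big)\iint A\chi m^{\kappa-1}m_x .$$

The second coefficient is zero. The remaining terms form the weak version of (7). ∎

### A. Lower bounds on the error

**Lemma 3.**

*i. If $\eta<1$, then $\int_0^1m\,dx\ge e^{-(b^2/2+o(1))t}$.*

*ii. If $\eta=1$, then $\int_{|x|\le t^{2/3}}m\,dx\ge e^{-Ct^{1/3}}$ for $t\ge1$.*

*iii. If $\eta>1$, then $z=m^\kappa$ satisfies, for a positive measure $\nu$,*

$$z_t+b(Az)_x-\tfrac12z_{xx}=\nu\ \ge\ \tfrac{1-\kappa}{2\kappa}\,z_x^2/z . \tag{8}$$

*The function $Z(t)=\int z\,dx$ is nondecreasing, with $Z(t_2)-Z(t_1)=\nu((t_1,t_2)\times\mathbb R)$.*

*Proof.* i. Put $k=-\kappa>0$, $z=m^{-k}$ and $\Phi=\epsilon x^2$. Multiply (7) by $-k$, and use $g^2\ge-2g\Phi'-\Phi'^2$ and $z_x=-kgz$:

$$z_t+b(Az)_x-\tfrac12z_{xx}\le-(1+k)\Phi'z_x+\tfrac{k(1+k)}2\Phi'^2z .$$

We will test this against $e^{-k\Phi}$, so we first check integrability. Girsanov's formula and Cauchy–Schwarz give $\mathbb P_\theta(Y_t\in E)\ge e^{-c^2t}\,\mathbb P(W_t\in E)^2$. Apply this at age $t-1$ with $E=[x-1,x+1]$, and then apply (3) over one unit of time. We obtain $m\ge C_t^{-1}e^{-(|x|+1)^2/(t-1)}$, with $C_t$ locally bounded for $t\ge2$.

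Hence $ze^{-k\Phi}$ has Gaussian tails for $t\ge t_0(\epsilon)$. Moving all derivatives onto the test function gives

$$\frac d{dt}\int ze^{-k\Phi}\le\int ze^{-k\Phi}\Big(-kbA\Phi'-\tfrac k2\Phi'^2+(1+\tfrac k2)\Phi''\Big)\le\Big(\tfrac{kb^2}2+(2+k)\epsilon\Big)\int ze^{-k\Phi}.$$

Jensen's inequality gives $\int_0^1m\ge(\int_0^1z)^{-1/k}$. The claim follows because $\epsilon>0$ is arbitrary.

ii. Let $L=t^{2/3}$ and $\chi=L^{-1}\zeta(x/L)^2$, where $\zeta\in C_c^\infty(-1,1)$ and $\int\zeta^2=1$. Then $\chi_t=-(\chi xL'/L)_x$. Using (7) and completing the square in $g$,

$$\frac d{dt}\int\chi\log m\ge\int\Big(\chi g\frac{xL'}L+hA\chi_x-\tfrac12g\chi_x+\tfrac12\chi g^2\Big)\ge-C\big(L^{-1}+L'^2+L^{-2}\big).$$

So $\int\chi\log m\ge-Ct^{1/3}$. Since $\chi$ is a bounded probability density, Jensen's inequality gives the claim.

iii. Multiply (7) by $\kappa$. Then integrate in $x$ using cutoffs, which (3) allows us to remove. ∎

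### B. Upper bounds on the error

Let $\eta\ge1$, so that $b\ge0$. We compare the equilibrium with a randomized decision rule. Set $w_0=bt+t^{2/3}$ and $w=w_0+1/\delta$. Let $\psi$ be odd in $x$, with

$$\psi=\frac xw\quad(0\le x\le w_0),\qquad \psi=1-\frac{e^{-\delta(x-w_0)}}{\delta w}\quad(x>w_0).$$

This function is $C^1$, and $\psi_{xx}$ is bounded. Accessing with probability $(1+\psi)/2$ has error

$$R(t)=\tfrac12\int\big((1-\psi)p+(1+\psi)q\big)=e(t)+\tfrac12\int\big(|u|-\psi u\big).$$

The bounds on the drifts give

$$Q(t):=\int_{x>w_0}q+\int_{x<-w_0}p\ \le\ e^{-t^{1/3}/2}.$$

Put $\Lambda=R-e+\int_{|x|\le w_0}|u|+Q$. For $\eta>1$, put $\gamma=\delta/b=1/(\eta-1)$.

**Lemma 4.** *If $\eta=1$, then $R(t)\le e^{-t^{1/3}/C}$ for large $t$. If $\eta>1$, then $t^\gamma R(t)$ has a finite limit $K$, and $\int_1^\infty t^{\gamma-1}\Lambda\,dt<\infty$.*

*Proof.* By (1) and (2), $-2(R'+\delta R/w)=\int I\,dx$, where

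$$I=(\psi_t+\tfrac12\psi_{xx})u+\psi_x(h|u|+\delta s)-\frac\delta w(s-\psi u).$$

For $|x|\le w_0$,

$$I=\frac{h|u|+(\delta-w')\psi u}{w}\ge\frac{h-|\delta-w'|}{w}\,|u| .$$

For $x>w_0$, put $\phi=1-\psi$. Then $\psi_x=\delta\phi$, $\psi_{xx}=-\delta^2\phi$, $|\psi_t|\le\delta w'\phi$ and $s-\psi u=2q+\phi u$. Since $s\ge|u|$ and $c-w'\to2\delta$, for large $t$ we have

$$I\ge\delta\Big(c-w'-\frac\delta2-\frac1w\Big)\phi|u|-\frac{2\delta}wq\ \ge\ \delta^2\phi|u|-\frac{2\delta}wq .$$

The region $x<-w_0$ is symmetric. Therefore

$$R'+\frac\delta wR+D\le\frac\delta wQ,\qquad 2D=\frac{h-|\delta-w'|}w\int_{|x|\le w_0}|u|+\delta^2\!\int_{|x|>w_0}(1-|\psi|)|u| . \tag{9}$$

If $\eta=1$, then $h-|\delta-w'|=w'>0$ for large $t$, so $D\ge0$. Integrating (9) with the factor $e^{\epsilon t^{1/3}}$, for small $\epsilon$, proves the claim.

If $\eta>1$, then $h-|\delta-w'|\to2\min(b,\delta)>0$. For $x>w_0$ we have $|u|-\psi u\le2q+\phi|u|$, and symmetrically for $x<-w_0$. Hence $\Lambda\le CtD+2Q$ for large $t$.

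Since $\delta/w=\gamma/t+O(t^{-4/3})$, the factor $P=\exp\int_1^t\delta/w$ is asymptotic to a positive multiple of $t^\gamma$. By (9), $(PR)'+PD$ is bounded above by an integrable function. Thus $PR$ converges and $\int^\infty PD<\infty$. ∎

**Theorem 1.** *For every prior and every equilibrium, as $t\to\infty$:*

*i. if $\eta<1$, then $-\log e(t)\sim(\Delta-\lambda_{pu})^2\,t/(8\sigma^2)$;*

*ii. if $\eta=1$, then $-\log e(t)=\Theta(t^{1/3})$;*

*iii. if $\eta>1$, then $e(t)=\Theta(t^{-1/(\eta-1)})$.*

*Proof.* If $b\le0$, the rule "access when $Y_t>0$" and the bounds on the drifts give

$$e(t)\le\mathbb P(W_t\ge|b|t)\le e^{-b^2t/2}. \tag{10}$$

Parts i and ii now follow from Lemmas 3 and 4.

Let $b>0$. Hölder's inequality on unit intervals gives $\int_{|x|>w_0}m^\kappa\le2\sum_{j\ge0}\mathbb P(W_t\ge t^{2/3}+j)^\kappa\to0$. Hölder's inequality on $[-w_0,w_0]$ then gives

$$Z(t)\le(2w_0)^{1-\kappa}e(t)^\kappa+o(1). \tag{11}$$

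Note that $(1-\kappa)/\kappa=\gamma$ and $e\le R$. So $Z$ increases to a finite limit $Z_\infty>0$, and

$$0<(2b)^{-\gamma}Z_\infty^{1/\kappa}\le\liminf t^\gamma e(t)\le\limsup t^\gamma e(t)\le K. \tag{12}$$

This proves iii. ∎

A user who saw the whole history of the count could subtract the pull traffic. Her error would decay at the exponential rate $\Delta^2/(8\sigma^2)$ for every $\eta$. Theorem 1 therefore measures the cost of showing only the current count. In particular, the expected total number of wrong decisions, $\lambda_{pu}\int_0^\infty e$, is finite exactly when $\eta<2$.

## IV. Common Thresholds

### A. Balanced beliefs

Let $\pi_G=\pi_B=\frac12$. The natural candidate is $\bar A=\operatorname{sgn}x$, which means accessing when $X_t\ge\bar vt$. Bars denote the densities it generates. They satisfy $\bar q(t,x)=\bar p(t,-x)$.

A good content now has drift $c$ on $x>0$ and drift $-b$ on $x<0$. Brownian motion with a two-valued drift is classical [13], and we need only its Laplace transform in time, with variable $\omega$. Put

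$$\xi_b=\sqrt{b^2+2\omega},\qquad \xi_c=\sqrt{c^2+2\omega},\qquad \xi=\xi_b+\xi_c .$$

The transform of $\bar p$ is a decaying exponential on each half-line. It is continuous at $0$, where its flux jumps by the initial mass $\frac12$. This gives, for $x\ge0$,

$$\hat p=\frac{e^{(c-\xi_c)x}}{2h+\xi},\qquad \hat q=\frac{e^{(b-\xi_b)x}}{2h+\xi}. \tag{13}$$

We may invert along the rays $\omega_0+\mathbb R_+e^{\pm2\pi i/3}$ with $\omega_0$ large. This shows that $\bar p$ and $\bar q$ have bounded derivatives of every order on each half-line, locally uniformly in $t>0$.

Let $n(t)=\bar u_x(t,0+)$. Since $\xi_c-\xi_b=4h\delta/\xi$, (13) gives

$$\hat n=2\delta\Big(\frac2{\xi+2h}-\frac1\xi\Big),\qquad \hat p-\hat q=\hat n\int_0^xe^{(c-\xi_c)y}\,e^{(b-\xi_b)(x-y)}\,dy .$$

The last integrand is the transform of a passage time $H_{y,x}\in(0,\infty]$. This is the first time that $x$ is reached by a Brownian motion from $0$ with drift $c$ until it hits $y$, and drift $b$ afterwards. Hence

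$$\bar u(t,x)=\int_0^x\mathbb E\big[n(t-H_{y,x});\,H_{y,x}<t\big]\,dy\qquad(x>0). \tag{14}$$

**Lemma 5.** *As $t\to0$, $n(t)\sim\delta/\sqrt{2\pi t}$. If $\eta\le3-2\sqrt2$, then $n>0$ at all ages. Otherwise $n$ has exactly one zero $t^*$, and $n'(t^*)<0$.*

*Proof.* Off the cut $(-\infty,-b^2/2]$, the function $\hat n$ is analytic, bounded and $O(|\omega|^{-1/2})$. Collapsing the inversion contour onto the cut gives

$$n(t)=\frac{2\delta}\pi\int_{b^2/2}^\infty e^{-rt}\,\frac{\Psi(r)\,\operatorname{Im}\xi}{|\xi|^2\,|\xi+2h|^2}\,dr,\qquad \Psi=|\xi|^2-4h\operatorname{Re}\xi-4h^2, \tag{15}$$

where $\xi$ is evaluated at $\omega=-r+i0$. Here $\operatorname{Im}\xi>0$. The fraction is asymptotic to $1/(2\sqrt{2r})$ as $r\to\infty$, which gives the behavior at $t=0$.

For $r\le c^2/2$, we have $|\xi|^2=4h\delta$ and $\operatorname{Re}\xi=\sqrt{c^2-2r}$. For larger $r$, $\xi$ is imaginary and $|\xi|$ increases. So $\Psi$ increases strictly to infinity, starting from

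$$\Psi(b^2/2)=4h\delta\,(1-2\sqrt\eta-\eta).$$

This value is nonnegative exactly when $\eta\le3-2\sqrt2$, and then $n>0$.

Otherwise $\Psi$ changes sign once, at some $r_0>b^2/2$. By (15), $e^{r_0t}n(t)$ then has a strictly negative derivative and tends to $-\infty$. ∎

Set $t^*=\infty$ when $\eta\le3-2\sqrt2$. By (14) and the oddness of $\bar u$, the policy $\bar A$ satisfies (2) up to age $t^*$.

**Lemma 6.** *For $T<t^*$, the only equilibrium on $[0,T]$ is $\bar A$.*

*Proof.* Let $A$ be an equilibrium. The likelihood ratio of $G$ to $B$ along a path is $\exp\big(2\delta(Y_t-h\int_0^tA)\big)$. Hence $u$ has the sign of $x$ when $|x|>ht$, and $A=\bar A$ there.

For $0<x\le ht$, we have $\mathbb P(H_{y,x}<t)\ge\mathbb P(W_t>\delta t)$. By (14) and Lemma 5,

$$|\bar u(t,x)|\ge\frac{|x|}{C\sqrt t}\qquad(|x|\le ht,\ t\le T).$$

Put $U=u-\bar u$ and $S=s-\bar s$. Wherever $A\ne\bar A$ we have $u\bar u\le0$, so $|\bar u|\le|U|$. At age $t$, this set therefore has measure at most $C\sqrt t\,\|U\|_\infty$. Since $s\le C/\sqrt t$,

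$$\|(A-\bar A)s\|_1\le C\|U\|_\infty .$$

Duhamel's formula reads

$$U=-\int_0^t\Gamma'_{t-r}*\big(h(|u|-|\bar u|)+\delta S\big)\,dr,$$

$$S=-\int_0^t\Gamma'_{t-r}*\big(h(A-\bar A)s+h\bar AS+\delta U\big)\,dr .$$

By Young's inequality, $N=\|U\|_\infty+\|U\|_2+\|S\|_2$ satisfies the hypothesis of (4) with $N_0=0$. It is integrable by (3). So $N=0$, and $A=\bar A$ a.e. ∎

It remains to rule out that the threshold survives by moving after age $t^*$.

**Lemma 7.** *If $t^*<\tau$, no common threshold is an equilibrium on $[0,\tau]$.*

*Proof.* Suppose that $A=\operatorname{sgn}(x-\beta(t))$ is one. By Lemma 6, $\beta=0$ up to $t^*$. Let $\tilde u(t,x)=u(t,x+\beta(t))$, and define $\tilde s$ likewise. By (2), the odd part of $\tilde u$ is nonnegative for $x>0$. We contradict this for small $r=t-t^*>0$.

The differences $U=\tilde u-\bar u$ and $S=\tilde s-\bar s$ vanish at $r=0$ and satisfy

$$U_r-\tfrac12U_{xx}=(\beta'U-h\bar AU-\delta S)_x+\beta'\bar u_x,$$

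$$S_r-\tfrac12S_{xx}=(\beta'S-h\bar AS-\delta U)_x+\beta'\bar s_x .$$

The last terms are bounded, so Duhamel's formula and (4) give $|U|+|S|\le Cr$. Each divergence term therefore contributes $O(r^{3/2})$ to Duhamel's formula.

Since $n(t^*)=0$, we have $|\bar u_x|\le C(r+|x|)$, and so $|U|\le Cr(\sqrt r+|x|)$. Since $\bar s_x$ is odd, the even part of $S$ is $O(r^{3/2})$. Thus the even part $F$ of $\beta'U-h\bar AU-\delta S$ obeys $|F|\le Cr(\sqrt r+|x|)$.

Since $\bar u_x$ is even, the odd part $U^o$ of $U$ solves the heat equation with source $F_x$. Hence

$$U^o(r,x)=\frac12\int_0^r\!\!\int\big[\Gamma'_{r'}(x-y)-\Gamma'_{r'}(-x-y)\big]F(r-r',y)\,dy\,dr' .$$

For $0<x\le\sqrt r$, the Gaussian bounds on $\Gamma'$ and $\Gamma''$ give

$$|U^o|\le Cr^{3/2}\int_0^r\min\big(r'^{-1/2},\,x/r'\big)\,dr'=Cr^{3/2}x\big(2+\log(r/x^2)\big).$$

Take $x=r^2$. Then $\bar u=x\,(n'(t^*)r+O(r^2))$, so the odd part of $\tilde u$ equals

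$$x\Big(n'(t^*)\,r+O\big(r^{3/2}\log(1/r)\big)\Big).$$

This is negative for small $r$, a contradiction. ∎

Formula (14) and Lemmas 5–7 prove the following.

**Theorem 2.** *Let $\pi_G=\pi_B$.*

*i. If $\eta\le3-2\sqrt2$, then for every lifetime the unique equilibrium is to access when $X_t\ge\bar vt$.*

*ii. If $\eta>3-2\sqrt2$, let $t^*$ be the unique zero of (15). For lifetimes $\tau\le t^*$, the same threshold is the unique equilibrium. For $\tau>t^*$, equilibria exist but none is a common threshold.*

Two effects compete near the threshold. A content just above it has more views than one just below it. It has also spent more time collecting pull views, which say nothing about quality. After age $t^*$ the second effect would dominate, so a slightly higher count would be bad news. The critical ratio, about $0.17$, does not depend on the noise level.

### B. Arbitrary beliefs

**Theorem 3.** *For any prior, suppose that an equilibrium agrees at all large ages with a common threshold that has a limiting speed. Then $\eta\le3-2\sqrt2$.*

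*Proof.* Let $A=\operatorname{sgn}(x-\beta(t))$ for large $t$, with $\beta'\to v$. Below the threshold a good content has drift $-b$, and above it a bad content has drift $b$. At any fixed age, each is on its wrong side with positive probability.

If $v>-b$ or $v<b$, one of them stays on its wrong side forever with positive probability. This contradicts $e(t)\to0$. Hence $b\le0$ and $|v|\le|b|$.

One of the two contents is then driven toward the threshold with relative drift tending to $|b|-|v|$. By the Brownian first passage law, it stays on its wrong side until age $t$ with probability at least $\exp(-\frac12(|b|-|v|)^2t-o(t))$. By (10), $v=0$.

Let $\chi=e^{-2\delta|x-\beta(t)|}$ and $\mathcal J=\int M\chi$. Test (6) against $\chi$, removing a spatial cutoff by (3). Since $\chi_x=-2\delta A\chi$, the two terms containing $M_x$ cancel:

$$\mathcal J'\le\int\big(M\chi_t-\tfrac12M_x\chi_x+hAM\chi_x-\delta AM_x\chi\big)\le\big(2\delta|\beta'|-2h\delta\big)\mathcal J .$$

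Thus $\mathcal J\le e^{-(2h\delta+o(1))t}$. On the other hand, $M\ge m$ and $\beta=o(t)$, so Lemma 3 gives $\mathcal J\ge e^{-(b^2/2+o(1))t}$.

Hence $4h\delta\le b^2$, that is, $4\eta\le(1-\eta)^2$. Since $\eta\le1$, this means $\eta\le3-2\sqrt2$. ∎

This second derivation explains the constant. To remain optimal, a threshold must clear contents out of its neighborhood at rate at least $2h\delta$. No equilibrium can clear them at a rate above $b^2/2$.

## V. Dominant Pull and Uniform Thresholds

Now let $\eta>1$, and fix any prior and any equilibrium. A bad content that all pull users accept outruns a good content that they all refuse. The average view rates between these two values form the band

$$\mathcal I=\big(\lambda_{ps}(G),\ \lambda_{ps}(B)+\lambda_{pu}\big),$$

which is the region $|x|<bt$ in normalized coordinates.

For large $T$, write $(t,x)=(Tr,Ty)$ and define

$$(m^T,u^T,s^T)(r,y)=T^{1+\gamma}(m,u,s)(Tr,Ty),\qquad A^T(r,y)=A(Tr,Ty).$$

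Let $\mathcal C=\{|y|<br\}$ and $\rho(r)=Kr^{-1-\gamma}/(2b)$, where $K>0$ by (12).

**Lemma 8.** *As $T\to\infty$, $u^T\to0$ and $m^T\to\rho$ in $L^1_{loc}(\mathcal C)$.*

*Proof.* All estimates are on a fixed compact subset of $\mathcal C$. The integral bound in Lemma 4 gives $\iint|u^T|\to0$.

*Step 1: weak convergence.* The error of the rule "access above $x$" is

$$V(t,x)=\int_{-\infty}^xp+\int_x^\infty q=e(t)+\int_{-\infty}^xu^++\int_x^\infty u^- .$$

For $|x|\le w_0$, this gives $|V-R|\le\Lambda$. Put $\tilde V=T^\gamma V(Tr,Ty)-Kr^{-\gamma}$. By Lemma 4,

$$\int\sup_y|\tilde V|\,dr\to0. \tag{16}$$

By (1) and (2), $V_x=u$ and $V_t=\frac12u_x-c|u|-2\delta m$. Therefore

$$\tilde V_y=u^T,\qquad \tilde V_r=\frac1{2T}u^T_y-c|u^T|-2\delta(m^T-\rho). \tag{17}$$

It follows that $m^T\to\rho$ in distributions.

*Step 2: auxiliary bounds.* For $|x|\le(1-\epsilon)bt$, the definition of $R$ gives $V\le2R/\epsilon\le Ct^{-\gamma}$. Evaluating this at the two endpoints shows that $s$ has mass at most $Ct^{-\gamma}$ on that interval. Applying (3) over the last unit of time gives $s\le Ct^{-\gamma}$ for $|x|\le(1-2\epsilon)bt$. Hence

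$$|\tilde V|\le C,\qquad s^T\le CT. \tag{18}$$

Since $\kappa(1+\gamma)=1$, we have $z^T:=(m^T)^\kappa=Tz(Tr,Ty)$. Equation (8) becomes

$$z^T_r+b(A^Tz^T)_y-\frac1{2T}z^T_{yy}=\nu^T, \tag{19}$$

where $\nu^T$ is the image of $\nu$ under the scaling. Because $Z$ has a finite limit, Lemma 3 gives

$$\int z^Tdy\le Z_\infty,\qquad \int d\nu^T\to0,\qquad \frac1T\iint\frac{(z^T_y)^2}{z^T}\to0. \tag{20}$$

*Step 3: strong convergence.* We drop the superscript $T$. Take $0\le\zeta\in C_c^\infty(\mathcal C)$. The function $\zeta\tilde V$ is continuous and has first derivatives in $L^2$, so it can be used to test (19). Using (17), $Au=|u|$ and $c-b=2\delta$, we obtain

$$2\delta\iint\zeta z\,(m-\rho+|u|)=\int\zeta\tilde V\,d\nu+\iint z\tilde V(\zeta_r+bA\zeta_y)-\frac1{2T}\iint\zeta_y(zu+z_y\tilde V)-\frac1T\iint\zeta z_yu .$$

The first two terms on the right tend to zero by (16), (18) and (20). The third tends to zero because $z\le CT^\kappa$ and, by Cauchy–Schwarz, $\iint|z_y|=o(\sqrt T)$. For the fourth, $|u|\le CT$ gives

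$$\frac1T\iint\zeta|z_yu|\le\Big(\frac1T\iint\frac{z_y^2}z\Big)^{1/2}\Big(\frac1T\iint\zeta^2zu^2\Big)^{1/2}\le o(1)\Big(1+\iint\zeta z|u|\Big).$$

The last integral is absorbed by the left side. Thus $\limsup\iint\zeta m^\kappa(m-\rho)\le0$.

Step 1 gives $\iint\zeta\rho^\kappa(m-\rho)\to0$. Subtracting, and noting that the resulting integrand is nonnegative,

$$\iint\zeta\,(m^\kappa-\rho^\kappa)(m-\rho)\to0 .$$

Wherever $|m-\rho|\ge\epsilon$, we have $(m^\kappa-\rho^\kappa)(m-\rho)\ge|m-\rho|/C_\epsilon$. So $m\to\rho$ in $L^1_{loc}$. ∎

We state the conclusion in the original variables.

**Theorem 4.** *Let $\eta>1$. For every prior and every equilibrium $a$, the following hold.*

*i. For every interval $J\subset\mathcal I$ and every $\epsilon>0$,*

$$\lim_{T\to\infty}\frac1{\epsilon T}\int_T^{(1+\epsilon)T}\!\!\int_Ja(t,vt)\,dv\,dt=\int_J\frac{v-\lambda_{ps}(G)}{\lambda_{pu}-\Delta}\,dv .$$

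*ii. For every $\epsilon>0$, the probability that $X_t/t$ is more than $\epsilon$ above $\mathcal I$ and the user refuses decays exponentially. So does the probability that it is more than $\epsilon$ below $\mathcal I$ and the user accesses.*

*iii. The error satisfies $e(t)\sim Kt^{-1/(\eta-1)}$. Conditionally on $X_t/t$ lying in a given nondegenerate compact subinterval of $\mathcal I$, the posterior probability of $G$ tends to $\frac12$ in probability.*

*Proof.* i. By Lemma 8, $s^T\to2\rho$ in $L^1_{loc}(\mathcal C)$. Let $A^\infty$ be any weak-* limit point of $A^T$. The second equation in (1) scales to

$$s^T_r+(hA^Ts^T+\delta u^T)_y=\frac1{2T}s^T_{yy}.$$

In the limit, $\rho'+h\rho A^\infty_y=0$ on $\mathcal C$. Hence

$$A^\infty_y=\frac{1+\gamma}{hr}=\frac1{br}.$$

So $A^\infty(r,\cdot)$ is affine and rises by exactly $2$ across $(-br,br)$. Since $|A^\infty|\le1$, it must equal $y/(br)$. All limit points therefore agree on $\mathcal C$. In the original variables, $(1+A^\infty)/2$ is the stated integrand.

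ii. Wherever $a<1$ we have $p\le q$, so $(1-a)s\le2q$. The drift under $B$ is at most $b$, so $\int_{x>(b+\epsilon)t}q\le e^{-\epsilon^2t/2}$. The other side is symmetric.

iii. Lemma 8 and Fatou's lemma on $\mathcal C\cap\{1\le r\le2\}$ give $Z_\infty\ge(2b)^{1-\kappa}K^\kappa$. By (12), $t^\gamma e\to K$. Thus $R-e=o(t^{-\gamma})$.

Let $J'\subset(-b,b)$ be a nondegenerate compact interval. On $tJ'$ the function $|\psi|$ stays away from $1$, so $\int_{tJ'}|u|\le C(R-e)=o(t^{-\gamma})$.

Also, $\liminf t^\gamma\int_{tJ'}m>0$. Otherwise, applying Hölder's inequality as in (11) separately to $tJ'$ and to its complement would give $Z_\infty\le(2b-|J'|)^{1-\kappa}K^\kappa$, contradicting the bound above.

Hence $\int_{tJ'}|u|\big/\int_{tJ'}s\to0$. This ratio is the conditional mean of $|2p/s-1|$, and $p/s$ is the posterior. ∎

The integrand in part i is the distribution function of the uniform law on $\mathcal I$. On large scales, the population acts as if each user had drawn a personal rate $v$ uniformly from $\mathcal I$ and accessed when $X_t\ge vt$. This law does not depend on the prior, the noise level or the choice of equilibrium.

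The proof also shows why the law is uniform. Across the band, users become nearly indifferent. Good contents overtake bad ones at a constant relative speed, so indifference can persist only if the density of counts is flat. A flat density stays flat only if the access probability is affine in the count.

## VI. Related Works

The push and pull mechanisms, the utility and the two motivating questions come from [1]. That paper classifies equilibria within families of thresholds under deterministic dynamics. Our game has noisy counts and observed ages, and the form of the policy is derived. Granovetter [2] takes the distribution of thresholds as a primitive.

The closest work in social learning is by Callander and Hörner [3]. Their agents are differently informed and see only how many predecessors chose each option, and following the minority can then be optimal. Debo, Parlour and Rajan [4] find equilibria that are not thresholds when customers infer quality from a queue. The observation that beliefs need not increase with a count is therefore not new. What we add is the exact boundary for a common threshold, uniqueness below it, and the limiting policy under dominant pull.

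Aggregate observations are also studied by Guarino, Harmgart and Huck [5], and by Antic and Pei [6] for steady states with a finite sample of actions. The survey [7] covers the wider literature. Vives [8] and Larson [9] show that learning from summary statistics can be slow in Gaussian models with continuous actions. Hisakado and Mori [10] find phase transitions for herders who follow a prescribed rule.

Step 3 of Lemma 8 follows the div–curl idea of compensated compactness [14], in which one conservation law is tested against the potential of another. We know of no earlier use of inequality (7).

## VII. Conclusions

In the diffusion model studied here, the pull ratio governs the form of rational viewing behavior. With balanced beliefs, a common threshold is the unique equilibrium up to the ratio $3-2\sqrt2$, and it breaks up at a finite age beyond that ratio. Above ratio $1$, for any beliefs, all equilibria approach the uniform threshold distribution in local averages, and the error decays only as a power of the age.

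Several points remain open. We have not proved a sufficient condition for a common threshold under unbalanced beliefs, nor uniqueness after the breakup age. We do not identify the long-run policy for $3-2\sqrt2<\eta\le1$. Theorem 4 does not assert that the policy is monotone at each fixed age. Finally, Lemma 2 uses the chain rule, so integer-valued counts would need a different argument.

## References

[1] E. Altman, F. De Pellegrini, R. El-Azouzi, D. Miorandi and T. Jimenez, "Emergence of equilibria from individual strategies in online content diffusion," arXiv:1212.6856, 2012.

[2] M. Granovetter, "Threshold models of collective behavior," *American Journal of Sociology*, vol. 83, 1978.

[3] S. Callander and J. Hörner, "The wisdom of the minority," *Journal of Economic Theory*, vol. 144, 2009.

[4] L. Debo, C. Parlour and U. Rajan, "Signaling quality via queues," *Management Science*, vol. 58, 2012.

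[5] A. Guarino, H. Harmgart and S. Huck, "Aggregate information cascades," *Games and Economic Behavior*, vol. 73, 2011.

[6] N. Antic and H. Pei, "Informative imitation," arXiv:2610.25539, 2026.

[7] S. Bikhchandani, D. Hirshleifer, O. Tamuz and I. Welch, "Information cascades and social learning," arXiv:2105.11044, 2021.

[8] X. Vives, "How fast do rational agents learn?" *Review of Economic Studies*, vol. 60, 1993.

[9] N. Larson, "Inertia in social learning from a summary statistic," *Journal of Economic Theory*, vol. 159, 2015.

[10] M. Hisakado and S. Mori, "Two kinds of phase transitions in a voting model," arXiv:1203.3274, 2012.

[11] D. G. Aronson, "Non-negative solutions of linear parabolic equations," *Annali della Scuola Normale Superiore di Pisa*, vol. 22, 1968.

[12] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*, Springer, 1981, Lemma 7.1.1.

[13] I. Karatzas and S. E. Shreve, "Trivariate density of Brownian motion, its local and occupation times, with application to stochastic control," *Annals of Probability*, vol. 12, 1984.

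[14] L. Tartar, "Compensated compactness and applications to partial differential equations," in *Nonlinear Analysis and Mechanics: Heriot-Watt Symposium*, vol. IV, Pitman, 1979.
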